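\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,esint,float,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathbb{T}^3}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}

\title[Local temporal lifting]{Local Temporal Lifting and a Beale--Kato--Majda Criterion without Absolute Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A uniform change of time preserves the energy class and the classical regularity criteria for the Navier--Stokes equations on $\T$. We ask what remains when every point has its own clock, $t=\varphi(x,\tau)$. The answer rests on a new criterion. A point $(x_0,t_0)$ is regular for a Leray--Hopf solution if and only if the signed integral $\int^{t_0}\omega(x,t)\,dt$ of the vorticity converges uniformly near $x_0$. At a singular point its oscillation is at least a universal constant. It follows that the Beale--Kato--Majda criterion holds in every such clock, even one that is only measurable in $x$. The Prodi--Serrin criteria survive for spatial exponents $q\ge5$, whereas for $q\le10/3$ every solution with smooth data satisfies them in some clock. The $L^2$ energy bound is lost and is replaced by a bound in $L^{5/3}$, which is optimal for forces controlled in $L^1_tL^2_x$.

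\medskip
\noindent\textbf{MSC 2020 codes:} 35Q30; 35B44; 35B65; 76D05.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The basic estimates for the incompressible Navier--Stokes equations on $\T=\R^3/\mathbb Z^3$ depend on a notion of simultaneity. One first takes a norm over all of space at a given instant, and then integrates or maximizes in time. The energy inequality, the Prodi--Serrin conditions \cite{Pr,Se} and the Beale--Kato--Majda (BKM) condition \cite{BKM} all have this form.

Camlin \cite{Ca} calls a substitution $t=\varphi(\tau)$ a \emph{temporal lift}, and observes that all three are preserved when $\varphi'$ is bounded above and below. He also asks whether time can be tied to the geometry of the torus with some analytic effect. His lifts map time slices to time slices. If the clock depends on position, $t=\varphi(x,\tau)$, simultaneity itself changes. Which of the three invariances survive then?

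We show that the three behave differently.
\begin{itemize}
\item The BKM criterion survives every such \emph{local lift} (Theorem~\ref{thm:lift}).
\item The Prodi--Serrin criterion in $L^p_\tau L^q_x$ survives for $q\ge5$. For $q<5$ it reduces to the supercritical condition $u\in L^q_{x,t}$, which is automatic when $q\le10/3$ (Theorems~\ref{thm:lift} and~\ref{thm:hide}).
\item The energy bound drops from $L^2$ to $L^{5/3}$ (Theorems~\ref{thm:lift} and~\ref{thm:sharp}).
\end{itemize}

\subsection{Accumulated Vorticity as a Lift Invariant}

A local lift keeps each line $\{x\}\times[0,\infty)$ in place. The natural invariants are therefore time integrals at a fixed point, such as the dimensionless vector field
\begin{equation}\label{eq:W}
W(x,t)=\int_0^t\omega(x,s)\,ds,\qquad \omega=\curl u .
\end{equation}
Our main result, Theorem~\ref{thm:main}, shows that $W$ locates the singular set. The BKM condition makes $t\mapsto W(t)$ absolutely continuous with values in $L^\infty$. We prove that \emph{continuity} suffices, that it is needed only near the point in question, and that even a small jump is harmless.

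The mechanism is as follows. Let $A=\int u\,dt$, so that $W=\curl A$. Testing the equation with $A$ expresses $\iint|u|^2$ through $\iint u\otimes u:\nabla A$, together with viscous and boundary terms. Where $\nabla A$ is small, the fluctuation of $u$ is therefore small compared with $u$ itself. This forces the level sets of $|u|$ to decay quickly.

\subsection{Earlier work and scope}

Kozono and Taniuchi \cite{KT} weakened the BKM condition to $\omega\in L^1_t\mathrm{BMO}$. Planchon \cite{Pl}, Cheskidov and Shvydkoy \cite{CS}, Cheskidov and Dai \cite{CD} and Luo \cite{Luo} localized it in frequency and time. Following \cite{CKN}, Gustafson, Kang and Tsai \cite{GKT} gave local vorticity criteria for suitable weak solutions. All these conditions integrate a spatial norm in time, so none detects cancellation in time. We know of no earlier BKM criterion that does. Ours contains that of \cite{KT} and needs no local energy inequality. It refines BKM in a different direction from the frequency-localized criteria, and we do not claim to deduce them.

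The covering argument below follows Caffarelli and Peral \cite{CP} and Acerbi and Mingione \cite{AM}. Testing with a time primitive is an old device, familiar from Oleinik's uniqueness proof for the porous medium equation \cite{Va}. The positive Prodi--Serrin statement is close to the Morrey criteria of O'Leary \cite{OL} and Kukavica \cite{Ku}, and is included for comparison. Concentrated moving vortices, which we use in Section~\ref{sec:ex}, also serve as building blocks in convex integration \cite{NW}.

Two side questions are left open. For $10/3<q<5$ we reduce the lifted Prodi--Serrin condition to $u\in L^q_{x,t}$, but we do not exhibit a singular solution in that space. For zero force we show that the lifted energy bound fails in $L^2$, but we do not decide the exponents between $5/3$ and $2$.

\section{Preliminaries}

\subsection{Function Spaces and Navier--Stokes Equations}

We consider
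\begin{equation}\label{eq:NS}
\partial_tu+(u\cdot\nabla)u+\nabla P-\nu\Delta u=f,\qquad \nabla\cdot u=0,\qquad u(0)=u_0,
\end{equation}
where $\nu>0$, $u_0\in L^2(\T)$ is divergence free, and $f\in C^\infty(\T\times[0,T])$. Both $u_0$ and $f$ have zero spatial mean. Functions on $\T$ are viewed as periodic functions on $\R^3$. We write $\mathbb P$ for the Leray projection and $\fint$ for an average. The letters $c,C$ denote absolute constants unless stated otherwise.

A Leray--Hopf solution is a distributional solution $u\in C_w([0,T];L^2)\cap L^2(0,T;H^1)$ that satisfies the energy inequality from time $0$. With $E=\|u_0\|_{L^2}+\|f\|_{L^1_tL^2_x}$, it obeys
\begin{equation}\label{eq:energy}
\|u\|_{L^\infty_tL^2_x}+\nu^{1/2}\|\nabla u\|_{L^2_{x,t}}+\nu^{3/10}\|u\|_{L^{10/3}_{x,t}}\le CE .
\end{equation}
In particular, \eqref{eq:W} defines $W\in C([0,T];L^2)$.

For $z=(x,t)$ let $Q_r(z)=B_r(x)\times(t-r^2/\nu,t)$. All cylinders lie in $\R^3\times(0,T)$. A point $z$ with $0<t\le T$ is \emph{regular} if $u\in L^\infty(Q_r(z))$ for some $r>0$, and \emph{singular} otherwise. For $Q=Q_r(x,t)$ we define two dimensionless numbers:
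\begin{align*}
\beta(Q)&=\sup_{t-r^2/\nu<s<t}\ \inf_{b\in\R^3}\Big(\fint_{B_r(x)}|W(y,s)-W(y,t)-b|^3\,dy\Big)^{1/3},\\
\gamma(Q)&=\frac1{\nu r^3}\iint_Q|u|^2 .
\end{align*}
The first is our main object. The second is the Carleson quantity of Koch and Tataru \cite{KoT}, and is used only for the Prodi--Serrin criteria.

\subsection{Local Temporal Lifting}

A \emph{local lift} is a measurable map $\varphi:\T\times[0,\infty)\to[0,\infty)$ such that $\varphi(x,0)=0$ and, for some $L\ge1$,
\[
L^{-1}(\tau'-\tau)\le\varphi(x,\tau')-\varphi(x,\tau)\le L(\tau'-\tau)\qquad(x\in\T,\ \tau<\tau').
\]
This is the rate condition of \cite[Theorem 3.1]{Ca}, imposed at each point separately. We extend $u$ and $\omega$ by zero for $t>T$ and set
\[
U(x,\tau)=u(x,\varphi(x,\tau)),\qquad \Omega(x,\tau)=\omega(x,\varphi(x,\tau)).
\]
The map $(x,\tau)\mapsto(x,\varphi(x,\tau))$ changes measure by a factor of at most $L$, so $U$ and $\Omega$ are defined almost everywhere. Note that $\Omega$ is the lifted vorticity, not the curl of $U$. No equation for $U$ will be used.

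\section{Main Theorems}

\begin{theorem}[Accumulated Vorticity Theorem]\label{thm:main}
There is an absolute constant $\eps_*>0$ with the following property. Let $u$ be a Leray--Hopf solution of \eqref{eq:NS}, and let $\rho\le1/4$. Suppose that
\[
\min\{\beta(Q),\gamma(Q)\}\le\eps_*\qquad\text{for every cylinder } Q=Q_r(z)\subset Q_\rho(z_0).
\]
Then $u\in L^\infty(Q_{\rho/2}(z_0))$.
\end{theorem}

\begin{proof}
Replacing $u$ by $\nu^{-1}u(x,t/\nu)$ leaves $\beta$ and $\gamma$ unchanged, so we take $\nu=1$. Write $z_0=(x_0,t_0)$ and $\eps=\eps_*\le1/64$. The value of $\eps$ is fixed in Step 3. In the sense of distributions,
\begin{equation}\label{eq:F}
\partial_tu-\Delta u+\nabla\cdot F=0,\qquad F=u\otimes u+\mathcal R(u\otimes u)\,\mathrm{Id}-\nabla\Delta^{-1}\mathbb Pf,
\end{equation}
where $\mathcal RH=(-\Delta)^{-1}\partial_i\partial_jH_{ij}$ on $\T$. The last term in $F$ is bounded. Put
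\[
g=|u|+|F|^{1/2}\in L^{10/3}(\T\times(0,T)).
\]

For a level $V>0$, give $\R^3\times(-\infty,t_0)$ the metric
\[
\max\{|x-y|,\ |t-s|^{1/2},\ V|t-s|\}.
\]
Its ball of radius $r$ about $z=(x,t)$ is
\[
D_r(z)=\{(y,s):\ |y-x|<r,\ |s-t|<h(r),\ s<t_0\},\qquad h(r)=\min\{r^2,r/V\}.
\]
The measure $|D_r|$ is comparable to $r^3h(r)$, and $4h(r)\le h(4r)\le16h(r)$. Thus Lebesgue measure is doubling, uniformly in $V$.

\medskip
\emph{Step 1: one ball.}
Write $D_{4r}(z)=B_{4r}\times I$, where $I=(t-h(4r),t_1)$. Since $|I|\le32r^2$, this ball lies in $Q=Q_{6r}(x,t_1)$. We claim that there is an absolute $K\ge1$ such that, whenever $Q\subset Q_\rho(z_0)$,
\begin{equation}\label{eq:ball}
\fint_{D_{4r}}g^3\le V^3\quad\Longrightarrow\quad |\{|u|>KV\}\cap D_r|\le C\eps^{1/3}|D_r| .
\end{equation}
Assume the left side and write $h=h(r)$. There are three cases.

\smallskip
\emph{Case (a): $Vr\le\eps^{1/3}$.}
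Here $h=r^2$ and $h(4r)=16r^2$. Let $v$ be the heat potential on $\R^3$ of $-\nabla\cdot(F\mathbf 1_{D_{4r}})$. The gradient of the heat kernel has norm at most $Cr$ in $L^1(\R^3\times(0,32r^2))$. Hence
\[
\fint_{D_{4r}}|v|\le CrV^2\le C\eps^{1/3}V .
\]
The difference $u-v$ is caloric in $D_{4r}$, so $|u-v|\le C\fint_{D_{4r}}|u-v|\le CV$ on $D_r$. Chebyshev's inequality for $v$ gives \eqref{eq:ball}.

\smallskip
\emph{Case (b): $Vr>\eps^{1/3}$ and $\gamma(Q)\le\eps$.}
Now $V^2h\ge\eps^{2/3}$, and therefore
\[
|\{|u|>V\}\cap D_r|\le \frac{C\eps r^3}{V^2}\le \frac{C\eps}{V^2h}|D_r|\le C\eps^{1/3}|D_r| .
\]

\smallskip
\emph{Case (c): $Vr>\eps^{1/3}$ and $\beta(Q)\le\eps$.}
Let $S$ be spatial convolution with $r^{-3}\phi(\cdot/r)$, where $\phi\in C_c^\infty(B_1(0))$ is a fixed radial function of integral one. By \eqref{eq:F}, for $y\in B_r$,
\begin{equation}\label{eq:low}
\sup_{s\in I}|Su(y,s)|\le\fint_I|Su|\,ds+\int_I|\Delta Su-\nabla\cdot SF|\,ds
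\le CV+Ch\Big(\frac V{r^2}+\frac{V^2}r\Big)\le CV .
\end{equation}
It remains to show that $v=u-Su$ is small. Set
\[
A(y,s)=\int_{t_1}^su(y,s')\,ds',\qquad a=A-SA .
\]
Then $\partial_sa=v$, $a(t_1)=0$, $\nabla\cdot A=0$ and $\curl A(s)=W(s)-W(t_1)$.

Let $\Gamma=(1-S)\frac1{4\pi|\cdot|}$. By Newton's theorem, $\Gamma$ vanishes outside the ball of radius $r$. Moreover $\|\nabla\Gamma\|_{L^1}\le Cr$, and convolution with $\nabla^2\Gamma$ is bounded on $L^3(\R^3)$, uniformly in $r$, by the Calder\'on--Zygmund theorem. For every constant vector $b$,
\[
a=\Gamma*(-\Delta A)=\curl\big(\Gamma*(\curl A-b)\big).
\]
On $B_{2r}$ the right side involves only the values of $\curl A-b$ on $B_{3r}$. So $\beta(Q)\le\eps$ gives
\begin{equation}\label{eq:a}
\fint_{B_{2r}}\big(r^{-3}|a|^3+|\nabla a|^3\big)\,dy\le C\eps^3\qquad\text{for all }s\in I .
\end{equation}
With $H=F-SF$ we also have
\begin{equation}\label{eq:v}
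\partial_sv-\Delta v+\nabla\cdot H=0,\qquad \fint_{B_{2r}\times I}\big(|v|^3+|H|^{3/2}\big)\le CV^3 .
\end{equation}

Choose a smooth cutoff $0\le\eta\le1$ that equals $1$ on $D_r$, has spatial support in $B_{2r}$, vanishes at the initial time of $I$, and satisfies
\[
0\le\partial_s\eta\le C/h,\qquad r|\nabla\eta|+r^2|\nabla^2\eta|\le C .
\]
The field $\eta a$ vanishes at both ends of $I$. Its time derivative is in $L^2$ and its gradient is in $L^3$. Since $v,\nabla v\in L^2$ and $H\in L^{3/2}$, it is an admissible test function in \eqref{eq:v}, by density. We obtain
\[
\iint\eta|v|^2=-\iint\partial_s\eta\;v\cdot a-\iint H:\nabla(\eta a)+\iint\nabla v:\nabla(\eta a).
\]
Because $\nabla v=\partial_s\nabla a$, the last integral equals
\[
-\frac12\iint\partial_s\eta\,|\nabla a|^2-\iint v\cdot\big(a\,\Delta\eta+(\nabla\eta\cdot\nabla)a\big).
\]
The first term here is nonpositive. We estimate all the other terms by H\"older's inequality, using \eqref{eq:a}, \eqref{eq:v} and $r/h=\max\{1/r,V\}$:
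\[
\fint_{D_r}|v|^2\le C\eps\Big(\frac{rV}h+V^2+\frac Vr\Big)\le C\eps V^2\Big(1+\frac1{Vr}\Big)\le C\eps^{2/3}V^2 .
\]
Together with \eqref{eq:low} and Chebyshev's inequality, this proves \eqref{eq:ball}.

\medskip
\emph{Step 2: one level.}
Abbreviate $Q_\sigma=Q_\sigma(z_0)$. Let $\rho/2\le\rho_1<\rho_2\le\rho$, and put
\[
d=\rho_2-\rho_1,\qquad \rho'=\rho_1+d/2,\qquad r_0=d/100 .
\]
Below, $C_u$ denotes constants that may depend on $u$ and $f$, but not on $V$, $d$ or the parameter $N$ of Step 3.

For $z\in Q_{\rho_1}$ and $r\le r_0$ we have $D_r(z)\subset Q_{\rho'}$. If $V\ge1$, then $|D_r|\ge cr^5/V$. Since $g^3$ is integrable, there is $V_0=C_ud^{-5/2}\ge1$ such that
\[
\fint_{D_r(z)}g^3<V^3\qquad\text{whenever } V\ge V_0,\quad z\in Q_{\rho_1},\quad r_0/20\le r\le r_0 .
\]
Fix $V\ge V_0$. At almost every $z\in Q_{\rho_1}$ with $|u(z)|>KV$, these averages exceed $V^3$ for small $r$, by Lebesgue differentiation. Hence there is a largest $r_z<r_0/20$ at which the average equals $V^3$. For $r_z\le r\le r_0$ it is at most $V^3$.

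Vitali's lemma gives disjoint balls $D^i=D_{r_{z_i}}(z_i)$ whose fivefold enlargements cover these points. We may apply \eqref{eq:ball} with $r=5r_{z_i}$, since $4r\le r_0$ and the associated cylinder $Q$ lies in $Q_\rho$. The choice of $r_{z_i}$ also gives
\[
\tfrac78V^3|D^i|\le\iint_{D^i\cap\{g>V/2\}}g^3 .
\]
Summing over $i$, we find
\begin{equation}\label{eq:level}
|\{|u|>KV\}\cap Q_{\rho_1}|\le\frac{C\eps^{1/3}}{V^3}\iint_{Q_{\rho'}\cap\{g>V/2\}}g^3\qquad(V\ge V_0).
\end{equation}

\medskip
\emph{Step 3: all levels.}
For $N\ge1$ let
\[
\Phi(s)=s^{10/3}\min\{s,N\}^{26/3},\qquad Y(\sigma)=\iint_{Q_\sigma}\Phi(|u|).
\]
By \eqref{eq:energy}, $Y(\rho)<\infty$. We have $\Phi(s)\le s^{12}$ and $\frac{10}3\Phi\le s\Phi'\le12\Phi$. Consequently $\Phi(\kappa s)\le\kappa^{12}\Phi(s)$ for $\kappa\ge1$, and
\[
\int_0^s\Phi'(V)V^{-3}\,dV\le36\,\Phi(s)s^{-3}.
\]
Integrate \eqref{eq:level} against $\Phi'(V)\,dV$, and use the trivial bound for $V<V_0$. The result is
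\begin{equation}\label{eq:Y}
Y(\rho_1)\le C\eps^{1/3}\iint_{Q_{\rho'}}\Phi(g)+C_ud^{-30}.
\end{equation}

We next remove the pressure. The kernel of $\mathcal R$ is bounded by $C\operatorname{dist}(\cdot,\mathbb Z^3)^{-3}$, and $u\in L^\infty_tL^2_x$. With $G=u\otimes u\,\mathbf 1_{B_{\rho_2}(x_0)}$, it follows that
\begin{equation}\label{eq:g}
g\le C\big(|u|+|\mathcal RG|^{1/2}\big)+C_ud^{-3/2}\qquad\text{on }Q_{\rho'} .
\end{equation}
Since $\mathcal R$ is bounded on $L^{3/2}(\T)$ and on $L^7(\T)$, at each time
\[
|\{|\mathcal RG|>s\}|\le Cs^{-3/2}\int_{\{|G|>s\}}|G|^{3/2}+Cs^{-7}\int_{\{|G|\le s\}}|G|^7 .
\]
The function $\Psi(s)=\Phi(\sqrt s)$ satisfies $\frac53\Psi\le s\Psi'\le6\Psi$. As $\frac32<\frac53$ and $6<7$, integration against $\Psi'(s)\,ds$ gives $\int\Psi(|\mathcal RG|)\le C\int\Psi(|G|)$, with $C$ independent of $N$. Thus \eqref{eq:Y} and \eqref{eq:g} yield
\[
Y(\rho_1)\le C_0\eps^{1/3}\,Y(\rho_2)+C_u(\rho_2-\rho_1)^{-30},
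\]
where $C_0$ is absolute.

Fix $\eps$ so that $C_0\eps^{1/3}\le2^{-31}$. Iterating along the radii $\rho(1-2^{-n-2})$, $n\ge0$, gives $Y(3\rho/4)\le C_u\rho^{-30}$. Letting $N\to\infty$, we obtain $u\in L^{12}(Q_{3\rho/4})$. By \eqref{eq:g}, $F\in L^6(Q_{5\rho/8})$.

The gradient of the heat kernel belongs to $L^{6/5}(\R^3\times(0,1))$. Hence the heat potential of $-\nabla\cdot(F\mathbf 1_{Q_{5\rho/8}})$ is bounded. It differs from $u$ by an integrable caloric function on $Q_{5\rho/8}$, and that function is bounded on $Q_{\rho/2}$.
\end{proof}

\begin{corollary}[Signed Beale--Kato--Majda Criterion]\label{cor:BKM}
Let $u$ be a Leray--Hopf solution, let $z_0=(x_0,t_0)$ with $0<t_0\le T$, and put
\[
J(z_0)=\lim_{\rho\to0}\ \sup_{t_0-\rho^2/\nu\le s<t\le t_0}\Big\|\int_s^t\omega(\cdot,s')\,ds'\Big\|_{L^\infty(B_\rho(x_0))} .
\]
Then $J(z_0)=0$ if $z_0$ is regular, and $J(z_0)\ge\eps_*$ if $z_0$ is singular. In particular, $z_0$ is regular if and only if $W(t)-W(t_0)\to0$ in $L^\infty$ of a neighborhood of $x_0$ as $t\uparrow t_0$.

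Moreover, if $W\in C([0,T];\mathrm{BMO}(\T))$, then $u$ is smooth on $\T\times(0,T]$.
\end{corollary}

\begin{proof}
If $J(z_0)<\eps_*$, then Theorem~\ref{thm:main} applies for small $\rho$, with $b=0$ in the definition of $\beta$.

Conversely, let $u$ be bounded on a cylinder $Q_r(z_0)$. The source in the heat equation for $\omega$ is $\curl f$ plus the divergence of a tensor bounded by $C|u||\omega|$. Serrin's bootstrap \cite{Se}, started from $\omega\in L^2$, shows that $\omega$ is bounded on a smaller cylinder. This gives the uniform convergence and $J(z_0)=0$.

For the last assertion, uniform continuity and the John--Nirenberg inequality give $\beta(Q_r(z))\to0$ as $r\to0$, uniformly in $z$. By Theorem~\ref{thm:main} and a finite covering, $u$ is bounded on $\T\times(\delta,T)$ for every $\delta>0$. Bounded solutions on the torus are smooth.
\end{proof}

\begin{remark}[Cancellation in Time]
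To compare hypotheses, take a nonzero divergence-free $\theta\in C_c^\infty(\R^3)$ and consider the model field
\[
\omega(x,t)=\frac1{T-t}\cos\Big(\frac1{T-t}\Big)\,\theta\Big(\frac x{\sqrt{T-t}}\Big).
\]
Its BKM and Kozono--Taniuchi integrals diverge. Its modulus has self-similar size, so scale-invariant smallness conditions on $|\omega|$, or on the moduli of its dyadic blocks, fail when $\theta$ is large. Yet one integration by parts gives $|\int_s^t\omega\,ds'|\le C_\theta(T-s)$. Corollary~\ref{cor:BKM} excludes such behavior at any amplitude.
\end{remark}

\begin{theorem}[Local Lift Theorem]\label{thm:lift}
Let $u$ be a Leray--Hopf solution and $\varphi$ a local lift.
\begin{enumerate}
\item[(i)] If $\int_0^\infty\|\Omega(\tau)\|_{L^\infty}\,d\tau<\infty$, then $u$ is smooth on $\T\times(0,T]$.
\item[(ii)] The same holds if $U\in L^p_\tau L^q_x$ with $2/p+3/q=1$ and $5\le q\le\infty$.
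\item[(iii)] For almost every $x$, the function $u(x,\cdot)$ is continuous on $[0,T]$, and
\[
\|U\|_{L^\infty_\tau L^{5/3}_x}\le\Big\|\sup_{0\le t\le T}|u(\cdot,t)|\Big\|_{L^{5/3}}\le C\big(E+\nu^{-3/5}E^{8/5}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Fubini's theorem, for almost every $x$ we have $|\Omega(x,\tau)|\le\|\Omega(\tau)\|_{L^\infty}$ for almost every $\tau$. For such $x$ and every time interval $I$,
\begin{equation}\label{eq:equi}
\int_I|\omega(x,t)|\,dt\le L\sup_{|I'|\le L|I|}\int_{I'}\|\Omega(\tau)\|_{L^\infty}\,d\tau ,
\end{equation}
where $I'$ runs over intervals. The right side does not depend on $x$ and tends to zero with $|I|$. Hence $W\in C([0,T];L^\infty)$, and Corollary~\ref{cor:BKM} applies.

(ii) Here $2\le p\le5\le q$. Let $m_h(x)=\sup_{|I|\le h}\|u(x,\cdot)\|_{L^p(I)}$. We claim that $\|m_h\|_{L^q}\to0$ as $h\to0$. For $q=\infty$ this follows as in \eqref{eq:equi}. For $q<\infty$, Minkowski's inequality gives
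\[
\|u\|_{L^q_xL^p_t}\le L^{1/p}\|U\|_{L^q_xL^p_\tau}\le L^{1/p}\|U\|_{L^p_\tau L^q_x},
\]
and the claim follows by dominated convergence. By H\"older's inequality,
\[
\gamma(Q_r(z))\le C_\nu\, r^{2-4/p-6/q}\,\|m_{r^2/\nu}\|_{L^q}^2 .
\]
The power of $r$ is zero, so $\gamma(Q_r(z))\to0$ uniformly in $z$. We conclude from Theorem~\ref{thm:main} as before.

(iii) Write $u=u_1+v$, where $u_1$ solves the heat equation with diffusivity $\nu$, data $u_0$ and source $\mathbb Pf$. If $\mathcal M$ is the Hardy--Littlewood maximal operator, then
\[
\sup_t|u_1|\le C\mathcal Mu_0+C\int_0^T\mathcal M(\mathbb Pf(s))\,ds .
\]
The right side has $L^2$ norm at most $CE$. Also $u_1(x,\cdot)$ is continuous on $[0,T]$ at every Lebesgue point $x$ of $u_0$.

The remainder $v$ has zero data and source $-\mathbb P(u\cdot\nabla u)$. The classical maximal regularity estimate (see \cite{SvW}) and \eqref{eq:energy}, which also holds for $u_1$, give
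\[
\|\partial_tv\|_{L^{5/4}_{x,t}}\le C\|u\|_{L^{10/3}_{x,t}}\|\nabla u\|_{L^2_{x,t}}\le C\nu^{-4/5}E^2,
\qquad \|v\|_{L^{10/3}_{x,t}}\le C\nu^{-3/10}E .
\]
Thus $v(x,\cdot)$ is absolutely continuous for almost every $x$, and
\[
\int_{\T}\sup_t|v|^{5/3}\,dx\le\frac53\iint|v|^{2/3}|\partial_tv|
\le\frac53\|v\|_{L^{10/3}_{x,t}}^{2/3}\|\partial_tv\|_{L^{5/4}_{x,t}}\le C\nu^{-1}E^{8/3}.\qedhere
\]
\end{proof}

\section{Validation of the Energy Exponent}\label{sec:ex}

For the Stokes equations, the last proof bounds $U$ in $L^\infty_\tau L^2_x$. We now check that the nonlinearity really lowers the exponent. A vortex ring travels many diameters within one viscous time, and a local lift can display all of its positions at once.

\begin{theorem}[Optimality of $5/3$]\label{thm:sharp}
Fix $\nu>0$. There is $E_0$ for which the following hold. In both statements the solutions have $E\le E_0$ and $T\le1$, and the lifts are $\varphi=a(x)\tau$ with $a\in C^\infty(\T;[1,2])$.
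\begin{enumerate}
\item[(i)] For each $q>5/3$, the norm $\|U\|_{L^\infty_\tau L^q_x}$ is unbounded over smooth solutions and such lifts.
\item[(ii)] The norm $\|U\|_{L^\infty_\tau L^2_x}$ is unbounded over Leray--Hopf solutions with smooth data and $f=0$, and such lifts.
\end{enumerate}
\end{theorem}

\begin{proof}
Ambrosetti and Struwe \cite{AS} proved that a steady vortex ring with nonempty bounded core exists for any positive speed, any nonnegative flux constant, and any bounded nondecreasing vorticity function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Take speed and flux constant equal to $1$, and a smooth vorticity function. By elliptic regularity we obtain a smooth field $w\not\equiv0$ on $\R^3$, vanishing at infinity, with compactly supported vorticity and
\[
(w-e_3)\cdot\nabla w+\nabla\pi=0,\qquad\nabla\cdot w=0 .
\]
Constants in this proof may depend on $w$, $\nu$ and $q$.

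Write $w=\curl\psi$ with $\psi=(-\Delta)^{-1}\curl w$. Since $\int\curl w=0$, we have $\nabla^k\psi=O(|y|^{-2-k})$. Outside a ball, Bernoulli's law lets us take $\pi=w_3-|w|^2/2$. Let $\chi\in C_c^\infty(B_{1/4}(0))$ equal $1$ on $B_{1/8}(0)$. For large $\lambda$ set
\[
w_\lambda=\curl\big(\chi(\cdot/\lambda)\psi\big),\qquad
R_\lambda=(w_\lambda-e_3)\cdot\nabla w_\lambda+\nabla\big(\chi(\cdot/\lambda)\pi\big).
\]
The fields $w_\lambda$ are bounded in $H^2\cap W^{1,\infty}$. The error $R_\lambda$ is supported in $\lambda/8\le|y|\le\lambda/4$ and is $O(\lambda^{-4})$, so $\|R_\lambda\|_{L^2}\le C\lambda^{-5/2}$. With $y=\lambda x-\lambda^{5/2}te_3$, the periodizations of
\[
u^\lambda=\lambda^{3/2}w_\lambda(y),\qquad f^\lambda=\lambda^4R_\lambda(y)-\nu\lambda^{7/2}(\Delta w_\lambda)(y)
\]
have mean zero and solve \eqref{eq:NS}. They satisfy
\begin{equation}\label{eq:ring}
\|u^\lambda(t)\|_{L^2}\le C,\qquad\|f^\lambda(t)\|_{L^2}\le C\lambda^2,\qquad\|\nabla u^\lambda(t)\|_{L^\infty}\le C\lambda^{5/2}.
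\end{equation}

Let $1\le m\le\lambda^{1/2}$, $\tau_0=m\lambda^{-5/2}$ and $T=3\tau_0$. Then $E\le E_0$ by \eqref{eq:ring}. Choose $y_*$ and $\delta>0$ with $|w|>\delta$ on $\overline{B_\delta(y_*)}$. For integers $0\le n\le m/(3\delta)$ put
\[
t_n=\tau_0+3\delta n\lambda^{-5/2}\in[\tau_0,2\tau_0],\qquad
B^n=\lambda^{-1}B_\delta(y_*)+\lambda^{3/2}t_ne_3 .
\]
These balls have disjoint closures in $\T$. Choose a smooth $a:\T\to[1,2]$ equal to $t_n/\tau_0$ on $B^n$. For $\tau$ near $\tau_0$, the lift of $u^\lambda$ satisfies $|U^\lambda(\tau)|\ge\delta\lambda^{3/2}$ on every $B^n$. Hence
\begin{equation}\label{eq:count}
\sum_n\int_{B^n}|U^\lambda(\tau)|^q\,dx\ge c\,m\,\lambda^{3q/2-3}.
\end{equation}
For $m=\lambda^{1/2}$ the right side is $c\lambda^{(3q-5)/2}$, which proves (i).

For (ii), fix $m$ and let $u$ be an unforced Leray--Hopf solution with data $u^\lambda(0)$. The weak--strong stability estimate and \eqref{eq:ring} give
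\[
\sup_{t\le T}\|u(t)-u^\lambda(t)\|_{L^2}\le C\|f^\lambda\|_{L^1_tL^2_x}\exp\Big(C\int_0^T\|\nabla u^\lambda\|_{L^\infty}dt\Big)\le Cme^{Cm}\lambda^{-1/2}.
\]
The function $a$ is constant on each $B^n$, and the number of balls does not depend on $\lambda$. So for large $\lambda$, \eqref{eq:count} with $q=2$ gives $\|U(\tau)\|_{L^2}^2\ge cm/2$ for $\tau$ near $\tau_0$. Since $m$ is arbitrary, (ii) follows.
\end{proof}

\section{Example Algorithm}

A local lift can also hide concentration, by spreading simultaneous events over many values of $\tau$. The following procedure does this with clock rates arbitrarily close to $1$. By Theorem~\ref{thm:lift}(iii), the sets $X_n$ that it constructs cover $\T$ up to a null set.

\begin{algorithm}[H]
\caption{Averaging Lift on $\T\simeq[0,1)^3$}\label{alg}
\begin{algorithmic}[1]
\Require Leray--Hopf solution $u$ on $[0,T]$, tolerance $\kappa>0$
\Ensure Local lift with $1\le\partial_\tau\varphi\le1+\kappa$
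\State Fix a dense sequence $(g_n)$ in $C([0,T];\R^3)$, and set $a\gets1$
\For{$n=1,2,\dots$}
\State $X_n\gets\{x:\sup_t|u(x,t)-g_n(t)|\le1\}\setminus\bigcup_{k<n}X_k$
\State If $|X_n|>0$, set $a(x)\gets1+\kappa\,|\{y\in X_n:y_1<x_1\}|/|X_n|$ for $x\in X_n$
\EndFor
\State \Return $\varphi(x,\tau)=a(x)\tau$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Prodi--Serrin Conditions below $q=5$]\label{thm:hide}
Let $u$ be a Leray--Hopf solution with smooth initial data. Let $3\le q<5$ and $2/p+3/q=1$. Then $U\in L^p_\tau L^q_x$ for some local lift if and only if $u\in L^q(\T\times(0,T))$. Moreover, the lift of Algorithm~\ref{alg} always satisfies $U\in L^\infty_\tau L^{10/3}_x$.
\end{theorem}

\begin{proof}
We have $p>q$, and $U=0$ for $\tau>LT$. So $U\in L^p_\tau L^q_x$ implies $U\in L^q_{x,\tau}$, and hence $u\in L^q_{x,t}$.

For the converse, use Algorithm~\ref{alg}. Let $\tilde u(x,t)=g_n(t)$ for $x\in X_n$, extended by zero for $t>T$. Then $|u-\tilde u|\le1$. On each $X_n$ of positive measure, $a$ is uniformly distributed over $[1,1+\kappa]$. Therefore
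\[
\int_{\T}|\tilde u(x,a(x)\tau)|^q\,dx=\fint_\tau^{(1+\kappa)\tau}\|\tilde u(t)\|_{L^q}^q\,dt ,
\]
and the triangle inequality gives
\[
\|U(\tau)\|_{L^q}\le2+\Big(\fint_\tau^{(1+\kappa)\tau}\|u(t)\|_{L^q}^q\,dt\Big)^{1/q}.
\]
The right side is bounded for small $\tau$, because $u$ is smooth near $t=0$. If $u\in L^q_{x,t}$, it is bounded for all other $\tau$ as well. Thus $U\in L^\infty_\tau L^q_x$, and so $U\in L^p_\tau L^q_x$. By \eqref{eq:energy}, this always applies with $q=10/3$.
\end{proof}

\begin{remark}[Hiding an Actual Singularity]
This remark, unlike the theorems above, relies on a recent preprint. The blowup theorem of OpenAI \cite{OA}, in the form given by Lei and Ren \cite[Corollary 1.3]{LR}, provides a smooth solution on $\R^3\times[0,1)$ with $\nu=1$ and a force in $C_c^\infty(\R^3\times(0,\infty))$. It starts from rest, its velocity and pressure are supported in a fixed compact set, its energy and dissipation are finite, and $\|u(t)\|_{L^\infty}\to\infty$ as $t\to1$.

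After rescaling and periodizing, this is a singular Leray--Hopf solution on $\T$. By Theorem~\ref{thm:hide}, it has a local lift in $L^\infty_\tau L^{10/3}_x$. Hence the lifted Prodi--Serrin criteria with $3\le q\le10/3$ are false for \eqref{eq:NS}, including the $L^\infty L^3$ endpoint of Escauriaza, Seregin and \v Sver\'ak \cite{ESS}. By Theorem~\ref{thm:lift}(i), the BKM integral of the same solution diverges under every local lift.
\end{remark}

\end{document}
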